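# How Many Bits Does the Momentum Need in Low-Precision Hamiltonian Monte Carlo?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) quantizes the momentum as well as the weights, but its known guarantees take their convergence rate from the unquantized dynamics. We ask how many bits the momentum needs for acceleration to survive. Let the energy be $m$-strongly convex and $M$-smooth, and put $\kappa=M/m$. We study an exact Hamiltonian sampler that stores its momentum in $b$ bits per coordinate after each step of mean length $\eta$. With the best quantizer and friction, its worst-case relaxation time is

$$\Theta\left(\frac1{\sqrt m}+\frac{\sqrt M}{m\,2^b\,(1+2^b\eta\sqrt M)}\right),$$

with universal constants. Full acceleration therefore takes $\frac14\log_2\kappa+O(1)$ bits at $\eta=M^{-1/2}$, and $\frac12\log_2\kappa+O(1)$ bits as $\eta\to0$. In the second regime, the lower bound holds for every scalar number format and every exact coordinatewise update rule. An explicit fixed-point sampler attains it and remains exact with stochastic gradients. The upper bounds extend to non-log-concave targets. We also show that stochastic rounding and variance-corrected quantization face the same obstruction.

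## 1 Introduction

Low-precision arithmetic reduces the memory needed for Bayesian inference. Zhang et al. (2022) studied it for Stochastic Gradient Langevin Dynamics. Wang et al. (2024) extended it to SGHMC, which converges faster but must store a momentum vector. They observed that this vector can occupy only two or three of the available bits, and they rescaled it to recover performance. Their theorems treat quantization as an additive error and use the contraction rate of the full-precision dynamics, so they do not say how the speed depends on the precision of the momentum.

Two extremes are well understood. On log-concave targets, underdamped Langevin dynamics and randomized Hamiltonian Monte Carlo (HMC) relax in time $O(1/\sqrt m)$ (Cao et al., 2023; Lu & Wang, 2022), which is optimal (Eberle & Lörler, 2024). In the zig-zag sampler (Bierkens et al., 2019), the gradient can only flip the signs of the velocities. Its known relaxation time is $O(\sqrt M/m)$ (Lu & Wang, 2022), and lower bounds for it are given by Lu & Luo (2026). Similarly, HMC with steps of length $\Theta(M^{-1/2})$ needs $\Theta(\kappa)$ steps if it keeps no momentum between them (Chen & Vempala, 2022). To our knowledge, the dependence on the number of momentum bits has not been studied.

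Our contributions, summarized in Table 1, are as follows.

- We determine the relaxation time of HMC with $b$-bit momentum, up to universal constants, for every $b$ and every step size. Quantization acts as a friction that no choice of thresholds removes.
- When the momentum never leaves its grid, we prove a lower bound for all exact coordinatewise samplers. We match it with a fixed-point sampler, including the dependence on gradient noise.
- We prove lower bounds of the same order on the Monte Carlo variance of the two low-precision-accumulator algorithms of Wang et al. (2024).

**Table 1:** Worst-case relaxation times for $mI\preceq\nabla^2U\preceq MI$. Here $N=2^b$, and $\sigma^2$ is the gradient variance per coordinate.

| Momentum | Relaxation time |
|---|---|
| Full precision (known) | $\Theta(1/\sqrt m)$ |
| Zig-zag (known) | $O(\sqrt M/m)$ |
| $b$ bits after each step (Theorems 1, 2) | $\Theta\Big(\frac1{\sqrt m}+\frac{\sqrt M}{mN(1+N\eta\sqrt M)}\Big)$ |
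| The same at $\eta=M^{-1/2}$, counted in steps | $\Theta(\sqrt\kappa+\kappa/N^2)$ |
| $b$ bits at all times (Theorems 3, 4) | $\Theta\Big(\frac1{\sqrt m}+\frac{\sqrt M+\sigma}{mN}\Big)$ |

Two earlier constructions are close to ours. Nishimura et al. (2021) redraw the magnitude of a Laplace momentum while keeping its sign, and recover zig-zag when this is done frequently. Our first sampler is an $N$-cell Gaussian version of that operation. Monmarché et al. (2020) interpolate between velocity jump processes and Hamiltonian dynamics using real-valued velocities. Neither work relates the rate to a bit budget.

Our upper bounds use the modified norm of Dolbeault et al. (2015), in the sharp form of Fan et al. (2026). The new step is to replace the velocity in that norm by a function adapted to the quantizer. Our lower bounds use correctors in the spirit of Kipnis & Varadhan (1986).

## 2 Preliminaries

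### 2.1 Low-Precision SGHMC

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, and $\hat g(x)$ is an unbiased estimate of $\nabla U(x)$. Throughout, time is scaled so that each momentum coordinate has target variance one. With friction $\gamma$, step size $\eta$ and $\tau=(1-e^{-\gamma\eta})/\gamma$, the algorithm SGHMCLP-L of Wang et al. (2024) is

$$
\begin{aligned}
v_{k+1}&=Q\big(v_k-\tau(\gamma v_k+\hat g(x_k))+\xi^v_k\big),\\
x_{k+1}&=Q\big(x_k+\tau v_k-\gamma^{-1}(\eta-\tau)\hat g(x_k)+\xi^x_k\big).
\end{aligned}\tag{1}
$$

Here $Q$ is unbiased stochastic rounding, applied independently to each entry, and the momentum grid is $\Delta\mathbb Z$. The Gaussian pairs $(\xi^v_{k,i},\xi^x_{k,i})$ are independent, centered and nonnegatively correlated. The gradient term in the second line carries the sign obtained by integrating the dynamics (Cheng et al., 2018).

The variance-corrected algorithm, VC SGHMCLP-L, draws each entry directly on the grid. Given the gradient estimate, the entries are independent and have the same means as in (1).

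### 2.2 Relaxation Time

Our continuous-time samplers have an invariant law $\mu=\pi\otimes\nu^{\otimes d}$, where $\nu$ has mean zero and variance one. We write $P_t$ for the semigroup and $\|\cdot\|$ for the norm of $L^2(\mu)$.

**Definition 1** (Eberle & Lörler, 2024). The relaxation time $t_{\rm rel}$ is the infimum of the times $t$ such that $\|P_tf\|\le e^{-1}\|f\|$ for every mean-zero $f$.

By duality, the $\chi^2$ divergence from $\mu$ falls by a factor of at least $e^2$ over each interval of length $t_{\rm rel}$.

## 3 Hamiltonian Monte Carlo with Low-Precision Momentum

The letters $c$ and $C$ denote positive universal constants, and $N=2^b$ with $b\ge1$. All proofs are in the appendix. The upper bounds use the following assumptions.

**Assumption 1 (Smoothness).** $U$ is smooth and $-M_-I\preceq\nabla^2U\preceq MI$, with $0\le M_-\le M$.

**Assumption 2 (Poincaré inequality).** For some $m\in(0,M]$, we have $m\operatorname{Var}_\pi(\phi)\le\pi(|\nabla\phi|^2)$ for all $\phi\in H^1(\pi)$.

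**Assumption 3 (Bounded variance).** $\mathbb E\hat g(x)=\nabla U(x)$, and $\operatorname{Var}\hat g_i(x)\le\sigma^2$ for all $x$ and $i$.

Put $\beta=\sqrt{m+M_-}$. For an $m$-strongly convex energy, $\beta=\sqrt m$. The smooth dissipative targets of Wang et al. (2024) also satisfy a Poincaré inequality (Raginsky et al., 2017). Stochastic rounding of the gradient can be included in $\sigma^2$.

### 3.1 Momentum Quantized Once per Step

Let $\nu=\mathcal N(0,1)$, and partition $\mathbb R$ into at most $N$ intervals, called cells. Between steps, the sampler stores $x$ and the cell index of each $v_i$. One step is:

1. Draw each $v_i$ from $\nu$ conditioned on its stored cell.
2. Follow $\dot x=v$, $\dot v=-\nabla U(x)$ for an exponential time of mean $\eta$. During this time, redraw $v$ from $\nu^{\otimes d}$ at rate $\gamma$, which provides friction.
3. Store the new cell indices.

Let $\Pi$ be conditional expectation given $x$, and let $\mathsf R$ be conditional expectation given $x$ and the cell indices. The process has generator

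$$\mathcal L=\mathcal H+\eta^{-1}(\mathsf R-I)+\gamma(\Pi-I),\qquad \mathcal H=v\cdot\nabla_x-\nabla U\cdot\nabla_v.\tag{2}$$

Each term preserves $\mu$, so quantization causes no bias. Its effect on speed is described by

$$\gamma_q=\frac{\sqrt M}{N(1+N\eta\sqrt M)}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Put $n=N/2$, use the cell boundaries $\pm k/(n-k)$ for $0\le k<n$, and set $\gamma=\beta$. Then for every $\eta>0$, the process (2) satisfies*

$$t_{\rm rel}\le C\,\frac{\beta+\gamma_q}{m}.$$

**Theorem 2.** *Let $M\ge8m$ and $\eta>0$, and take any partition into at most $N$ intervals. In every sufficiently large dimension there is a Gaussian target with $mI\preceq\nabla^2U\preceq MI$ on which, for every $\gamma\ge0$, the process (2) satisfies*

$$t_{\rm rel}\ge c\,\frac{\sqrt m+\gamma_q}{m}.$$

Letting $N\to\infty$ in Theorem 1 recovers the full-precision bound of Lu & Wang (2022). For $\eta\le M^{-1/2}$, the two theorems show that the number of bits needed for $t_{\rm rel}=O(1/\sqrt m)$ is

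$$\min\left\{\tfrac12\log_2\kappa,\ \ \tfrac14\log_2\kappa+\tfrac12\log_2\frac1{\eta\sqrt M}\right\}+O(1).$$

Thus smaller steps call for more bits, up to a factor of two.

The formula for $\gamma_q$ has an informal explanation. In one step, the stiff directions move a momentum coordinate by about $\eta\sqrt M$. Recording this move on a grid of gap $1/N$ creates an error of variance about $\min\{N^{-2},\eta\sqrt M/N\}$. The error also enters the flat directions, where an exact sampler must balance it by friction.

### 3.2 Momentum Kept on a Grid

Theorem 2 concerns one update mechanism. For vanishing steps we can treat all coordinatewise mechanisms, and also allow stochastic gradients.

A *grid sampler* has a momentum law $\nu$ supported on at most $N$ arbitrary real numbers. The position follows $\dot x=v$. Coordinate $v_i$ jumps from $a$ to $a'$ at rate $\mathbb E\,q_i(x,\hat g_i(x);a,a')$, assumed measurable and locally bounded in $x$. For every $x$, $g$ and $a$, we require

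$$\sum_{a'}\big[\nu(a)q_i(x,g;a,a')-\nu(a')q_i(x,g;a',a)\big]=g\,a\,\nu(a).\tag{3}$$

With exact gradients, condition (3) at $g=\partial_iU(x)$ is necessary and sufficient for invariance of $\mu$ (Appendix A). Its right side is linear in $g$, so it gives invariance for every unbiased estimator. The rates may otherwise depend on the target and on $x$ in any way.

Our sampler uses the fixed-point levels $a_k=\Delta\big(k-\frac{N+1}2\big)$, $1\le k\le N$, with $\Delta^2=20/(N^2+1)$. Define

$$w_k=\frac{6k(N-k)}{N(N^2-1)},\qquad \nu(a_k)=\nu_k=\frac{w_{k-1}+w_k}2,\qquad J_k=\frac\Delta4\,k(N-k)\,w_k.$$

With $g^\pm=\max\{\pm g,0\}$, a coordinate moves

$$a_k\to a_{k+1}\ \text{ at rate }\ g^-J_k/\nu_k,\qquad a_k\to a_{k-1}\ \text{ at rate }\ g^+J_{k-1}/\nu_k.\tag{4}$$

Each coordinate is also redrawn from $\nu$ at rate $\gamma$. For $b=1$ this is the zig-zag sampler with subsampling.

**Theorem 3.** *Under Assumptions 1–3, the sampler (4) with $\gamma=\beta$ is a grid sampler, and*

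$$t_{\rm rel}\le\frac Cm\left(\beta+\frac{\sqrt M+\sigma}{N}\right).$$

The matching lower bound needs only three dimensions. With $\bar x=(x_1+x_2+x_3)/3$ and independent uniform signs $\zeta_i$, let

$$U(x)=\frac{3m}2\bar x^2+\frac M2\sum_{i=1}^3(x_i-\bar x)^2,\qquad \hat g_i=\partial_iU+\sigma\zeta_i.\tag{5}$$

The Hessian has eigenvalues $m,M,M$.

**Theorem 4.** *Let $M\ge2m$ and $\sigma\ge0$. On the problem (5), every grid sampler with at most $N$ levels satisfies*

$$t_{\rm rel}\ge\frac cm\left(\sqrt m+\frac{\sqrt M+\sigma}{N}\right).$$

Up to constants, each additional bit halves the relaxation time until full acceleration is reached. Floating-point levels, long jumps and knowledge of the target improve on (4) by at most a constant factor in the worst case. Gradient noise also remains visible at vanishing step size, as a friction of order $\sigma/N$.

### 3.3 Stochastic Rounding and Variance Correction

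The algorithms of Section 2.1 are not exact, so Theorem 4 does not apply to them. We measure them by the simulated time per effective sample,

$$t_{\rm eff}=\lim_{K\to\infty}\frac{K\eta}{\operatorname{Var}_\pi(\bar x)}\operatorname{Var}\Big(\frac1K\sum_{k<K}\bar x_k\Big).$$

On the target (5), unquantized underdamped Langevin dynamics has $t_{\rm eff}=2\gamma/m$, which is $2/\sqrt m$ at $\gamma=\sqrt m$.

**Theorem 5.** *Run SGHMCLP-L or VC SGHMCLP-L on the problem (5), without clipping and with $\gamma\eta\le1$. Suppose the chain is stationary with finite second moments.*

*(a) We have $t_{\rm eff}\ge\Delta\sigma/(4m)$.*

*(b) Let $s^2=\gamma^2+(2M+m)/3$. Suppose that $\eta s\le\Delta/8$, and that the stationary law of each $\gamma v_i+\partial_iU(x)$ is within $2$-Wasserstein distance $s/4$ of its target law $\mathcal N(0,s^2)$. Then $t_{\rm eff}\ge\Delta\sqrt M/(10m)$.*

A $b$-bit grid covering $[-1,1]$ has $\Delta\ge2/N$, so these bounds have the same order as the quantization terms in Theorem 4. They are consistent with the upper bounds of Wang et al. (2024), which allow a bias depending on $\Delta$.

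## 4 Conclusion

Quantized momentum need not bias a sampler, but it limits the sampler's speed. We have determined this limit up to universal constants. Full acceleration takes between $\frac14\log_2\kappa$ and $\frac12\log_2\kappa$ momentum bits, up to an additive constant, for all step sizes $\eta\le M^{-1/2}$.

Theorems 1–4 isolate the momentum: positions are real-valued, and the flow in (2) is solved exactly. They count simulated time or steps, rather than the gradient evaluations of a numerical integrator. The lower bounds do not cover formats that couple the coordinates, such as block floating point with an adaptive shared exponent.

## A Technical Detail

Write $f^\perp=f-\Pi f$ and $\mathcal E(f)=-\langle f,\mathcal Lf\rangle$. Test functions are smooth and compactly supported. The explicit formulas for $\mathcal E$ below define it on a larger class of functions, and $\mathcal E(\cdot,\cdot)$ denotes the associated symmetric form.

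**The process (2).** The Hamiltonian flow is complete and preserves both $\mu$ and the space of test functions. Hence test functions form a core for the skew-adjoint operator $\mathcal H$, and for its bounded perturbation $\mathcal L$. For a test function $f$ and a locally Lipschitz $h\in L^2(\mu)$,

$$\mathcal E(f)=\eta^{-1}\|f-\mathsf Rf\|^2+\gamma\|f^\perp\|^2,\qquad \langle h,\mathcal Lf\rangle=-\langle\mathcal Hh,f\rangle-\mathcal E(h,f).\tag{6}$$

In particular,

$$\mathsf Rr=0\quad\Longrightarrow\quad|\langle r,f\rangle|\le\|r\|\sqrt{\eta\,\mathcal E(f)}.\tag{7}$$

**Grid samplers.** Let $\bar q_i$ be the averaged rates, and let $o_i(x,a)$ be the left side of (3) for these rates. Integration by parts gives

$$\mu(\mathcal Lf)=\Big\langle f,\ \sum_i\big[v_i\partial_iU-o_i(x,v_i)/\nu(v_i)\big]\Big\rangle.$$

For fixed $x$, the $i$th summand is a mean-zero function of $v_i$ alone. The sum therefore vanishes if and only if each summand does, which is the average of (3). In that case $\mu(\mathcal Lf^2)=0$ yields

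$$\mathcal E(f)=\frac12\sum_i\mu\Big(\sum_{a}\bar q_i(x;v_i,a)\,\big(f|_{v_i=a}-f\big)^2\Big).\tag{8}$$

Test functions again form a core. The formal adjoint $\mathcal L^\dagger$ is of the same type, with transport and jumps reversed. Any $f\in L^2$ with $\mathcal L^\dagger f\in L^2$ can be approximated by test functions in graph norm: first cut off in $x$, using bounded speeds, and then mollify in $x$, using locally bounded rates. So $\mathcal L^\dagger f=f$ forces $f=0$. By the Lumer–Phillips theorem, the closure of $\mathcal L$ generates a contraction semigroup, which preserves $\mu$-means. By finite speed of propagation, it is the transition semigroup.

**Common estimates.** For both kinds of process and $\phi=\phi(x)$, we have $\mathcal L(\phi f)=\phi\mathcal Lf+fv\cdot\nabla\phi$. Consequently

$$\langle\phi,\mathcal Lf\rangle=-\langle v\cdot\nabla\phi,f\rangle,\qquad\phi\in H^1(\pi).\tag{9}$$

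The operator $\mathcal A\phi=-\operatorname{tr}\nabla^2\phi+\nabla U\cdot\nabla\phi$ is essentially self-adjoint on test functions in $L^2(\pi)$ (Bakry et al., 2014, Section 3.2). By Assumption 2 it is invertible on mean-zero functions. On its domain,

$$\|\nabla\phi\|\le\frac{\|\mathcal A\phi\|}{\sqrt m},\qquad \|\nabla^2\phi\|\le\frac{\beta\|\mathcal A\phi\|}{\sqrt m},\qquad S:=\Big(\sum_i\|\partial_iU\,\partial_i\phi\|^2\Big)^{1/2}\le\frac{4\sqrt M\,\|\mathcal A\phi\|}{\sqrt m}.\tag{10}$$

The first bound is the spectral gap. The second, in Hilbert–Schmidt norm, follows from Bochner's inequality $\|\nabla^2\phi\|^2\le\|\mathcal A\phi\|^2+M_-\|\nabla\phi\|^2$. For the third, as in Lu & Wang (2022), integrate by parts to get $S^2\le M\|\nabla\phi\|^2+2S\|\nabla^2\phi\|$, and use $\beta\le\sqrt{2M}$.

## B Proof of Main Theorems

We use one general lemma for upper bounds and one for lower bounds. All lemmas are proved in Appendix C.

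**Lemma 6.** *Let $\theta$ satisfy $\nu(\theta)=0$, $\nu(v\theta)=1$ and $\nu((1+v^2)\theta^2)\le C_0$. Define*

$$h_\phi=\sum_i\theta(v_i)\partial_i\phi,\qquad G_\phi=\sum_{i,j}\theta(v_i)v_j\,\partial_{ij}\phi-\nabla U\cdot\nabla\phi.$$

*Suppose that for all test functions $f$ and $\phi$, we have $\mathcal E(f)\ge\beta\|f^\perp\|^2$ and*

$$|\langle h_\phi,\mathcal Lf\rangle+\langle G_\phi,f\rangle|\le\sqrt{\Gamma\mathcal E(f)/m}\;\|\mathcal A\phi\|.\tag{11}$$

*Then $t_{\rm rel}\le5(4C_0\beta+\Gamma)/m$.*

**Lemma 7.** *Let $Z\in L^2(\mu)$ be nonzero with mean zero. Suppose $|\langle Z,\mathcal Lf\rangle|\le\sqrt{D\mathcal E(f)}+\delta\|f\|$ for all test functions $f$. Then, with the convention $1/0=\infty$,*

$$t_{\rm rel}\ge\min\left\{\frac{\|Z\|^2}{8D},\frac{\|Z\|}{4\delta}\right\}.$$

### B.1 Proof of Theorem 1

Let $\theta$ be odd and Lipschitz with $\mathsf R\theta'=1$. Then $\nu(\theta)=0$ and $\nu(v\theta)=\nu(\theta')=1$. Moreover,

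$$\mathcal Hh_\phi=G_\phi-r,\qquad r=\sum_i(\theta'(v_i)-1)\,\partial_iU\,\partial_i\phi,\qquad \mathsf Rr=0.$$

Independence of the coordinates gives

$$\|r\|=\|\theta'-1\|\,S,\qquad \mathcal E(h_\phi)=\big(\eta^{-1}\|\theta-\mathsf R\theta\|^2+\beta\|\theta\|^2\big)\|\nabla\phi\|^2.$$

By (6), (7) and (10), condition (11) holds with

$$\Gamma=C\big(\eta M\|\theta'-1\|^2+\eta^{-1}\|\theta-\mathsf R\theta\|^2+\beta\|\theta\|^2\big).\tag{12}$$

It remains to choose $\theta$. Put $t_k=k/(n-k)$ and $\lambda(v)=2(1+|v|)^2/n$, so that $\nu(\lambda^2)\le C/N^2$. Since $1+t_k=n/(n-k)$, the bounded cells satisfy

$$t_{k+1}-t_k\le\lambda(t_k),\qquad t_{k+1}\le2t_k+1.$$

On the unbounded cell $[n-1,\infty)$ we have $\lambda(v)\ge2(1+v)$.

*Large steps: $N\eta\sqrt M\ge1/2$.* Take $\theta(v)=v$. Every $v$ is within $\lambda(v)$ of the inner endpoint of its cell, so $\|\theta-\mathsf R\theta\|^2\le C/N^2$. The first term of (12) vanishes, and

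$$\Gamma\le C\big(\beta+1/(N^2\eta)\big)\le C(\beta+\gamma_q).$$

*Small steps: $\ell:=N\eta\sqrt M<1/2$.* In each positive cell, let the *layer* be the interval that starts at $t_k$ and carries a fraction $\ell$ of the cell's Gaussian mass. Let $\theta$ be odd, with $\theta'=1/\ell$ on the layers and their reflections, and $\theta'=0$ elsewhere. Then $\mathsf R\theta'=1$ and $\|\theta'-1\|^2\le1/\ell$.

The Gaussian density decreases on $[0,\infty)$. In a bounded cell, the layer therefore has length at most $\ell(t_{k+1}-t_k)$, and $\theta$ increases by at most $t_{k+1}-t_k$. The Gaussian hazard rate on $[0,\infty)$ is at least $\sqrt{2/\pi}$. In the unbounded cell, the layer therefore has length at most $\sqrt{\pi/2}\,\log\frac1{1-\ell}\le2\ell$, and $\theta$ increases by at most $2$.

It follows that $|\theta(v)|\le2|v|+2$. Also, within each cell, $\theta$ differs from a constant only on the layer, and by at most $\lambda(t_k)$. Hence $\|\theta-\mathsf R\theta\|^2\le\ell\,\nu(\lambda^2)$, and (12) gives

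$$\Gamma\le C\Big(\frac{\eta M}\ell+\frac\ell{\eta N^2}+\beta\Big)\le C\Big(\frac{\sqrt M}N+\beta\Big)\le C(\beta+\gamma_q).$$

In both cases $C_0$ is universal, and Lemma 6 completes the proof. ∎

### B.2 Proof of Theorem 2

We first construct a corrector for one oscillator. Let $(y,p)$ be standard Gaussian in $\mathbb R^2$, and put $\mathcal J=p\partial_y-y\partial_p$. Here $\mathsf R$ conditions on $y$ and on the cell of $p$.

**Lemma 8.** *For $0<\varepsilon\le1/(2N)$, there is a locally Lipschitz $\chi(y,p)$ with $\partial_y\chi\in L^2$ and $\mathbb E\chi=\mathbb E\partial_y\chi=0$, such that $\psi=p-\mathcal J\chi$ satisfies $\mathsf R\psi=0$ and*

$$\|\psi\|^2\le CN/\varepsilon,\qquad\|\chi-\mathsf R\chi\|^2\le CN\varepsilon,\qquad\|\chi\|\le C.$$

Apply the lemma with $\varepsilon=\min\{\eta\sqrt M,1/(2N)\}$. In dimension $n+1$, with $n$ now a large integer, put $\omega=\sqrt M/2$ and

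$$U(x)=\frac{3m}2x_0^2+\frac12\sum_{i=1}^ny_i^2,\qquad y_i=\omega\Big(x_i-\frac{x_0}{\sqrt n}\Big).$$

We have $|x|^2\le3x_0^2+2|y|^2/\omega^2$ and $|y|^2\le2\omega^2|x|^2$. Since $M\ge8m$, these give $m|x|^2\le2U(x)\le M|x|^2$. Under $\mu$, the variables $x_0$, $v_0$ and the pairs $(y_i,v_i)$ are independent, and the pairs are standard Gaussian.

Define

$$Z=\frac1{\sqrt n}\sum_{i=1}^n\Big(x_i-\frac{\chi(y_i,v_i)}\omega\Big).$$

This is $x_0$ plus an independent centered variable, so $\|Z\|^2\ge1/(3m)$. For $i\ge1$ we have $\mathcal Hy_i=\omega(v_i-v_0/\sqrt n)$ and $\mathcal Hv_i=-\omega y_i$. Therefore

$$\mathcal HZ=\frac1{\sqrt n}\sum_{i=1}^n\psi(y_i,v_i)+\frac{v_0}n\sum_{i=1}^n\partial_y\chi(y_i,v_i).$$

The first term is annihilated by $\mathsf R$ and has norm $\|\psi\|$. The second has norm $\delta=\|\partial_y\chi\|/\sqrt n$, because $\mathbb E\partial_y\chi=0$. Independence also gives

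$$\mathcal E(Z)\le\omega^{-2}\big(\eta^{-1}\|\chi-\mathsf R\chi\|^2+\gamma\|\chi\|^2\big).$$

Suppose $\gamma\le\sqrt M$. By (6) and (7), Lemma 7 applies with this $\delta$ and

$$D=C\Big(\frac{\eta N}\varepsilon+\frac{N\varepsilon}{\eta M}+\frac\gamma M\Big)\le C\Big(\frac N{\sqrt M}+N^2\eta\Big)=\frac C{\gamma_q}.$$

The function $\chi$ depends on neither $n$ nor $\gamma$. So $\delta\to0$, and $t_{\rm rel}\ge c\gamma_q/m$ for all sufficiently large $n$, uniformly in $\gamma\le\sqrt M$.

Finally, take $Z=x_0$. For every $\gamma$, (9) gives

$$|\langle x_0,\mathcal Lf\rangle|\le\|f^\perp\|\le\min\big\{\|f\|,\sqrt{\mathcal E(f)/\gamma}\big\}.$$

By Lemma 7, the first bound gives $t_{\rm rel}\ge c/\sqrt m$. The second gives $t_{\rm rel}\ge c\gamma/m$, which covers the remaining case $\gamma>\sqrt M\ge\gamma_q$. ∎

### B.3 Proof of Theorem 3

The $w_k$ sum to one and $w_0=w_N=0$, so $\nu$ is a symmetric probability law. For a function $F$ on the grid, write $\delta F_k=F(a_{k+1})-F(a_k)$ and $\bar F_k=\frac12(F(a_{k+1})+F(a_k))$. Factoring a difference of squares gives $J_{k-1}-J_k=a_k\nu_k$. This proves (3), since the redraws satisfy detailed balance. Summation by parts gives

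$$\nu(vF)=\sum_{k=1}^{N-1}J_k\,\delta F_k.\tag{13}$$

Taking $F=v$ and using $\sum_kk^2(N-k)^2=N(N^4-1)/30$, we get $\nu(v^2)=\Delta^2(N^2+1)/20=1$.

Let $\theta$ be the odd function on the grid with

$$\delta\theta_k=\frac{w_k}{J_k}=\frac4{\Delta N}\Big(\frac1k+\frac1{N-k}\Big).$$

Then $\nu(v\theta)=1$ by (13), and

$$\sum_kJ_k(\delta\theta_k)^2=\frac{24}{\Delta N(N+1)}\le\frac6N,\tag{14}$$

because $\Delta N\ge4$. For $k\le N/2$ we have $|\theta(a_k)|\le\sum_{j=k}^{N-k}1/j\le1+\log(N/k)$. Since $\nu_k\le2/N$, it follows that $\nu(\theta^2)\le4\int_0^1(1-\log t)^2dt=20$. Also $|a_k|\le\sqrt5$, so $C_0$ is universal.

Let $\mathcal Q_g$ be the generator of the moves (4). For functions $F,H$ on the grid,

$$
\begin{aligned}
\nu(H\mathcal Q_gF)&=\sum_kJ_k\,\delta F_k\Big(-g\bar H_k-\frac{|g|}2\delta H_k\Big)\\
&=-g\,\nu(vHF)+g\sum_kJ_k\bar F_k\,\delta H_k-\frac{|g|}2\sum_kJ_k\,\delta F_k\,\delta H_k,
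\end{aligned}\tag{15}
$$

where the second line applies (13) to $HF$.

Use (15) in coordinate $i$, with $F=f$ and $H=h_\phi$, and average over $g=\hat g_i(x)$. Summed over $i$, the first terms cancel the last term of

$$\langle h_\phi,v\cdot\nabla f\rangle=-\langle v\cdot\nabla h_\phi,f\rangle+\langle(v\cdot\nabla U)h_\phi,f\rangle.$$

The second term of (15) becomes $\partial_iU\,\partial_i\phi\sum_kw_k\bar F_k=\partial_iU\,\partial_i\phi\,\nu(F)$. The third terms, together with the redraws, give $-\mathcal E(h_\phi,f)$. We obtain the exact identity

$$\langle h_\phi,\mathcal Lf\rangle+\langle G_\phi,f\rangle=-\mathcal E(h_\phi,f).$$

By (14), (10) and $\mathbb E|\hat g_i|\le|\partial_iU|+\sigma$,

$$\mathcal E(h_\phi)\le\frac3N\big(S\|\nabla\phi\|+\sigma\|\nabla\phi\|^2\big)+20\beta\|\nabla\phi\|^2\le\Big(\frac{12\sqrt M+3\sigma}N+20\beta\Big)\frac{\|\mathcal A\phi\|^2}m.$$

Cauchy–Schwarz now gives (11). The redraws give $\mathcal E(f)\ge\beta\|f^\perp\|^2$ by the Efron–Stein inequality, and Lemma 6 completes the proof. ∎

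### B.4 Proof of Theorem 4

The number of levels enters only through the following inequality.

**Lemma 9.** *If rates $q$ on at most $N$ points satisfy (3), then for every $F$,*

$$|g|\,\nu(vF)^2\le\frac N2\sum_{a,a'}\nu(a)q(a,a')\big(F(a)-F(a')\big)^2.$$

Apply the lemma to each coordinate, with all other variables fixed, and average over $\hat g_i$. By (8), (9) and Cauchy–Schwarz, every Lipschitz function $Z(x)$ satisfies

$$|\langle Z,\mathcal Lf\rangle|^2\le D\,\mathcal E(f),\qquad D=N\sum_i\pi\left(\frac{(\partial_iZ)^2}{\mathbb E|\hat g_i|}\right).$$

For the problem (5), $\mathbb E|\hat g_i|=\max\{|\partial_iU|,\sigma\}$. When $\sigma=0$, a linear $Z$ makes $D$ infinite. We instead take $Z$ to be $\max\{0,x_1,x_2,x_3\}$ minus its mean.

Put $y_i=x_i-\bar x$. Almost everywhere, $\partial_iZ$ is the indicator that $x_i$ is both largest and positive. On this event,

$$\partial_iU=(M-m)y_i+mx_i\ge\frac M2\max_jy_j\ge\frac{M|y|}{2\sqrt6}.$$

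The vector $\sqrt M\,y$ is standard Gaussian in a plane, so $\mathbb E|y|^{-1}=\sqrt{\pi M/2}$. Hence

$$D\le N\min\{7/\sqrt M,\ 1/\sigma\}.$$

Given $y$, the function $Z$ equals $(\bar x+\max_jy_j)^+$ up to a constant, where $\bar x\sim\mathcal N(0,1/(3m))$ and $\max_jy_j\ge0$. Gaussian integration by parts gives $\operatorname{Cov}(Z,\bar x\mid y)\ge\frac12\operatorname{Var}\bar x$. Thus $\|Z\|^2\ge1/(12m)$, and Lemma 7 gives $t_{\rm rel}\ge c(\sqrt M+\sigma)/(mN)$.

Finally, $|\nabla Z|\le1$, so (9) also gives $|\langle Z,\mathcal Lf\rangle|\le\|f\|$. Lemma 7 then gives $t_{\rm rel}\ge c/\sqrt m$. ∎

### B.5 Proof of Theorem 5

Let $\mathbb E_k$ and $\operatorname{Var}_k$ condition on the chain up to time $k$, and put $Y_k=v_k+\gamma x_k$. For both algorithms, $\mathbb E_k(Y_{k+1}-Y_k)=-\eta\nabla U(x_k)$. Averaging over the three coordinates and summing in time,

$$\eta m\sum_{k<K}\bar x_k=\bar Y_0-\bar Y_K+\sum_{k<K}\epsilon_k,$$

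where the $\epsilon_k$ are stationary martingale differences.

Different coordinates are conditionally independent. Within a coordinate, $v_{k+1,i}$ and $x_{k+1,i}$ have nonnegative conditional covariance. Indeed, $\hat g_i$ enters both with a negative coefficient, the Gaussian noises are nonnegatively correlated, and the roundings are independent and unbiased. Therefore

$$t_{\rm eff}=\frac1{3m\eta}\sum_i\mathbb E\operatorname{Var}_k(Y_{k+1,i})\ge\frac1{3m\eta}\sum_i\mathbb E\operatorname{Var}_k(v_{k+1,i}).$$

We use $\tau\ge\eta/2$, and the fact that $z^2\ge\Delta|z|$ on $\Delta\mathbb Z$.

(a) Let $V,V'$ be conditionally independent copies of $v_{k+1,i}$, generated with signs $\zeta,\zeta'$. By Jensen's inequality given the signs,

$$\operatorname{Var}_kV=\tfrac12\mathbb E_k(V-V')^2\ge\tfrac\Delta2\,\mathbb E_k|V-V'|\ge\tfrac\Delta2\tau\sigma\,\mathbb E|\zeta-\zeta'|=\tfrac12\Delta\tau\sigma.$$

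(b) The increment of $v_i$ lies in $\Delta\mathbb Z$ and has conditional mean $-\tau r_i$, where $r_i=\gamma v_i+\partial_iU(x)$. Its conditional variance is thus at least $\Delta\tau|r_i|-\tau^2r_i^2$. The Wasserstein assumption gives $\mathbb E|r_i|\ge s/2$ and $\mathbb Er_i^2\le2s^2$. Since $\tau s\le\Delta/8$, the expected conditional variance is at least $\Delta\tau s/4$. The claim follows from $s\ge\sqrt{2M/3}$. ∎

## C Technical Proofs

### C.1 Proof of Lemma 6

By density, the hypotheses extend to the domains of $\mathcal L$ and $\mathcal A$. For mean-zero $f$ and $f'$, define $B(f,f')=\langle h_\phi,f'\rangle$ with $\phi=\mathcal A^{-1}\Pi f$. By (10),

$$|B(f,f')|\le\sqrt{C_0/m}\,\|f\|\|f'\|.$$

Note that $C_0\ge1$, because $\nu(v\theta)=1$.

We have $\Pi G_\phi=-\mathcal A\phi=-\Pi f$. The variables $\theta(v_i)v_i-1$ and $\theta(v_i)v_j+\theta(v_j)v_i$, for $i<j$, are mutually orthogonal. Their second moments are at most $C_0$ and $4C_0$ respectively. Hence

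$$\|G_\phi^\perp\|^2\le2C_0\|\nabla^2\phi\|^2\le2C_0\beta^2\|\Pi f\|^2/m.$$

Using (11) and $\|f^\perp\|^2\le\mathcal E(f)/\beta$,

$$
\begin{aligned}
B(f,\mathcal Lf)&\ge\|\Pi f\|^2-\big(\sqrt{2C_0\beta}+\sqrt\Gamma\big)\sqrt{\mathcal E(f)/m}\,\|\Pi f\|\\
&\ge\tfrac12\|\Pi f\|^2-(2C_0\beta+\Gamma)\,\mathcal E(f)/m.
\end{aligned}
$$

Next let $\phi_1=\mathcal A^{-1}\Pi\mathcal Lf$. By (9), $\|\nabla\phi_1\|^2=-\langle v\cdot\nabla\phi_1,f^\perp\rangle$, so $\|\nabla\phi_1\|\le\|f^\perp\|$. Since $\Pi h_{\phi_1}=0$, this gives $|B(\mathcal Lf,f)|\le\sqrt{C_0}\|f^\perp\|^2$.

As $\beta^2\ge m$, we also have $\|f^\perp\|^2\le\beta\mathcal E(f)/m$. With $T=(4C_0\beta+\Gamma)/m$, these bounds combine to

$$B(f,\mathcal Lf)+B(\mathcal Lf,f)\ge\tfrac12\|f\|^2-T\mathcal E(f).$$

The functional $\Phi(f)=T\|f\|^2-2B(f,f)$ lies between $\frac T2\|f\|^2$ and $\frac{3T}2\|f\|^2$, and it satisfies $\frac d{dt}\Phi(P_tf)\le-\|P_tf\|^2$. Therefore $\|P_tf\|^2\le3e^{-2t/(3T)}\|f\|^2$, which gives $t_{\rm rel}\le5T$. ∎

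### C.2 Proof of Lemma 7

The hypothesis extends to the domain of $\mathcal L$, where $\int_0^t\mathcal E(P_sf)\,ds\le\frac12\|f\|^2$. Integrating in time gives

$$|\langle Z,P_tf-f\rangle|\le\big(\sqrt{Dt/2}+\delta t\big)\|f\|.$$

By density this holds for $f=Z$. For $t$ up to the stated bound, the bracket is at most $\|Z\|/2$. Thus $\|P_tZ\|\ge\|Z\|/2>e^{-1}\|Z\|$. ∎

### C.3 Proof of Lemma 8

Let $\mathcal T$ consist of the cell boundaries and their negatives, so that $|\mathcal T|<2N$. Define the even function

$$\rho(p)=\big(1-\operatorname{dist}(p,\mathcal T)/\varepsilon\big)^+.$$

Let $\varphi$ be the standard Gaussian density. Since $(1+p^2)\varphi(p)$ is bounded,

$$\bar\rho:=\mathbb E\rho\le\frac{2N\varepsilon}{\sqrt{2\pi}}<\frac12,\qquad\|\rho\|^2+\|p\rho\|^2\le CN\varepsilon,\qquad\|\rho'\|^2\le CN/\varepsilon.$$

The function $(\rho-1)\varphi$ vanishes at every cell boundary and at infinity, so its derivative integrates to zero over each cell. This says that $k=\rho'-p\rho+p$ satisfies $\mathsf Rk=0$.

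Put $\chi_1=y\rho(p)+y-y^3/3$. Direct differentiation gives

$$\mathcal J\chi_1=p-y^2k+r,\qquad r=(1-y^2)\,p\,\rho(p).$$

To remove $r$, let $O_t$ be the rotation flow generated by $\mathcal J$, and put $\chi_2=\frac12\int_0^\pi r\circ O_t\,dt$. Since $r$ is odd under $(y,p)\mapsto(-y,-p)$,

$$\mathcal J\chi_2=\tfrac12(r\circ O_\pi-r)=-r.$$

Rotations preserve the Gaussian law. Hence $\|\chi_2\|\le\frac\pi2\|r\|\le C\sqrt{N\varepsilon}$ and $\|\nabla\chi_2\|\le\frac\pi2\|\nabla r\|<\infty$. The function $r$ is orthogonal to all linear functions, so $\chi_2$ is too. In particular, $\mathbb E\partial_y\chi_2=\mathbb E[y\chi_2]=0$.

Now set

$$\chi=\frac{\chi_1+\chi_2-\bar\rho\,y}{1-\bar\rho},\qquad\text{so that}\qquad\psi=p-\mathcal J\chi=\frac{y^2k}{1-\bar\rho}.$$

Then $\mathsf R\psi=0$ and $\|\psi\|^2\le CN/\varepsilon$. The function $\chi$ is odd, so $\mathbb E\chi=0$. Since $\mathbb E\partial_y\chi_1=\bar\rho$, we also have $\mathbb E\partial_y\chi=0$. The bounds above give $\|\chi\|\le C$. Finally, $\mathsf R$ fixes functions of $y$ alone, so

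$$\|\chi-\mathsf R\chi\|\le2\big(\|y\rho\|+\|\chi_2\|\big)\le C\sqrt{N\varepsilon}.\qquad∎$$

### C.4 Proof of Lemma 9

Assume $g\ne0$. Regard $\nu(a)q(a,a')$ as a flow on a directed graph. By (3), its net outflow at $a$ is $ga\nu(a)$.

A nonnegative flow on a finite graph is a sum of cycle flows and of flows along simple paths from sources to sinks. The path weights $\alpha_j$ sum to the total supply, which is $\frac12|g|\nu(|v|)\le\frac12|g|$. Each path has fewer than $N$ edges. Cycles have zero net outflow, so

$$g\,\nu(vF)=\sum_j\alpha_j\sum_{(a,a')\in\text{path }j}\big(F(a)-F(a')\big).$$

The total path weight through an edge is at most the flow on that edge. Cauchy–Schwarz therefore gives

$$g^2\nu(vF)^2\le\frac{N|g|}2\sum_{a,a'}\nu(a)q(a,a')\big(F(a)-F(a')\big)^2.$$

Dividing by $|g|$ completes the proof. ∎
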